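\documentclass[11pt]{article}
\usepackage{natbib,geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\orc}{\mathrm{or}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Cholesky Matrix Penalization for Sliced Inverse Regression\\ without Dimension Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We study the Cholesky matrix penalization (CHOMP) estimator of a sparse central subspace, which coincides with the Lasso sliced inverse regression estimator. With $n$ observations, $p$ covariates of which $s$ are active, and signal strength $\lambda$, its error is known to be of order $\{s\log(p)/(n\lambda)\}^{1/2}$ when $n\lambda=p^\nu$ with $\nu>1/2$. This restriction has been regarded as necessary. For Gaussian covariates, we prove that the same estimator with the same tuning parameters attains this rate in probability with no restriction on $p$. What changes at $\nu=1/2$ is the tail of the error. Below this value, the probability of exceeding $t$ times the rate is of order $1/t$, and we prove a matching lower bound for the single index model. Pooling the CHOMP fits removes the heavy tail, and an iterated adaptive version is selection consistent without an incoherence condition. The main tool is a small-ball inequality for the leading eigenspace of a spiked random matrix that holds for all sizes of the spikes.
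\end{quotation}

\section{Introduction}

Consider the regression of a scalar outcome $y$ on a vector $X$ of $p$ covariates under the multiple index model
\begin{equation}
y=f(B^\top X,\varepsilon).
\label{eq:model}
\end{equation}
Here the link $f$ is unknown, the noise $\varepsilon$ is independent of $X$, and $B$ is a $p\times d$ matrix of rank $d$. The target of sufficient dimension reduction is the central subspace $\col(B)$. Sliced inverse regression (SIR, \citealp{li1991}) estimates it through $\Lambda=\var\{\E(X\mid y)\}$, whose $d$th largest eigenvalue $\lambda=\lambda_d$ measures the strength of the signal. Since SIR is inconsistent unless $p/n\to0$ \citep{lin2018}, it is usual in high dimensions to assume that only $s$ rows of $B$ are non-zero.

\citet{nghiem2022} proposed the Cholesky matrix penalization (CHOMP) estimator for this problem. Their Theorem 1 states that its projection matrix has error at most $C\{s\log(p)/(n\lambda)\}^{1/2}$ with probability tending to one, provided that $n\lambda=p^\nu$ with $\nu>1$. They also showed that CHOMP has the same estimating equations as the Lasso SIR estimator of \citet{lin2019}. The latter paper contains the strongest guarantee for this estimator that we know of. It gives the same bound for Gaussian covariates when $\nu>1/2$ and $\lambda_1/\lambda_d$ is bounded, and it describes $\nu>1/2$ as necessary unless the eigenvectors of $\Lambda$ are sparse. The restriction $p=o(n^2\lambda^2)$ has since been treated as a limitation of the method, for example by \citet{zhang2026}. Larger dimensions have been reached with other estimators, including those of \citet{qian2019}, \citet{tan2020}, \citet{zeng2024} and \citet{zhang2026}. For bounded $d$, the minimax rate for the squared error is $s\log(ep/s)/(n\lambda)$ over the classes studied by \citet{lin2021} and \citet{huang2023}.

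In this paper, we show that the restriction is needed neither for consistency nor for the rate. First, for a fixed number of slices, the error of the unmodified CHOMP estimator is $O_p[\{s\log(p)/(n\lambda)\}^{1/2}]$ however fast $p$ grows and whatever the ratio $\lambda_1/\lambda_d$. With a smaller tuning parameter, $\log(p)$ improves to the minimax factor $\log(ep/s)$. For fixed $s$ and $\lambda$, this extends the range of consistency from $p=o(n^2)$ to $\log(p)=o(n)$. Second, we identify what happens at $\nu=1/2$: the error, divided by the rate, acquires a tail of order $1/t$. A pooled version of CHOMP restores a bound with a fixed constant in every dimension. Third, an iterated adaptive CHOMP estimator recovers the active covariates and attains the oracle rate, again in every dimension. Finally, we show by an example that normality cannot be weakened to elliptical symmetry.

Earlier proofs show that certain sample eigenvectors are close to their targets, which is false when $\nu<1/2$. We use instead that these eigenvectors only have to avoid being nearly orthogonal to their targets, and we bound the probability of that event.

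We use the following notation. For a matrix $A$, $\cP(A)$ is the orthogonal projection onto $\col(A)$, $\sigma_j(A)$ is the $j$th largest singular value, and $\norm{A}_2$ and $\norm{A}_F$ are the spectral and Frobenius norms. The inner product of matrices is $\langle A,A'\rangle=\tr(A^\top A')$, and $\preceq$ is the positive semidefinite order. The $k$th coordinate vector is $e_k$, and $\triangle$ is the symmetric difference of sets. We write $S$ for the set of non-zero rows of $B$, so that $s=|S|$. The error of an estimator $\hat B$ is $\err(\hat B)=\norm{\cP(\hat B)-\cP(B)}_F$.

\section{A review of sliced inverse regression and CHOMP}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent observations from \eqref{eq:model}. Let $\cX$ be the $n\times p$ design matrix, $\cX_c$ its column-centered version, and $\hat\Sigma=n^{-1}\cX_c^\top\cX_c$. The observations are ordered by $y$, with ties broken at random, and cut into $H$ slices $J_1,\ldots,J_H$ of equal size. As in \citet{lin2019}, we assume that $H$ divides $n$. With $\bar x_h$ the mean of the centered covariates in slice $h$, put $\hat\Lambda=H^{-1}\sum_h\bar x_h\bar x_h^\top$. Denote its positive eigenvalues by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and the corresponding unit eigenvectors by $\hat\eta_j$.

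Let $\hat\Sigma=\hat L\hat L^\top$ be a Cholesky factorization and let $\hat\kappa_j$ solve $\hat L\hat\kappa_j=\hat\eta_j$. \citet{nghiem2022} consider
\begin{equation}
\hat\beta_j\in\arg\min_\beta\ \frac12\norm{\hat L^\top\beta-\hat\kappa_j}_2^2+\mu_j\sum_{k=1}^p\omega_{jk}|\beta_k| .
\label{eq:chomp}
\end{equation}
The CHOMP estimator $\hat B=(\hat\beta_1,\ldots,\hat\beta_d)$ has all weights $\omega_{jk}$ equal to one. Data-dependent weights give an adaptive CHOMP estimator.

\section{Cholesky matrix penalization in arbitrary dimension}

\subsection{Estimators}

Problem \eqref{eq:chomp} was introduced for invertible $\hat L$, but it is well defined for every $p$. A singular $\hat\Sigma$ still has a Cholesky factor, and $\hat\kappa_j$ exists because $\hat\eta_j\in\col(\hat\Sigma)=\col(\hat L)$. For any choice of $\hat L$ and $\hat\kappa_j$, the first term in \eqref{eq:chomp} equals $\beta^\top\hat\Sigma\beta/2-\hat\eta_j^\top\beta$ plus a constant. Our results hold for any choice of minimizer.

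We also consider two variants. For the \emph{pooled} estimator $\hat B^{\rm P}$, solve \eqref{eq:chomp} with unit weights for every $j$ with $\hat\lambda_j>0$, of which there are at most $H-1$. Then take the $d$ leading left singular vectors of the matrix with columns $\hat\lambda_j^{1/2}\hat\beta_j$. \citet{lin2019} compute the same fits in order to estimate $d$.

For the \emph{iterated adaptive} estimator $\hat B^*$, fix a threshold $\tau>0$ and put $\cA_0=\emptyset$. Given $\cA_i$, compute the $p\times d$ matrix $\hat B^{(i)}$ from \eqref{eq:chomp} with weights $\omega_{jk}=1(k\notin\cA_i)$, and set
\[
\cA_{i+1}=\{k:\norm{\cP(\hat B^{(i)})e_k}_2\ge\tau\}.
\]
The output is $\hat B^*=\hat B^{(I)}$ with $I=\lfloor\log_2p\rfloor+1$. This is the multi-stage scheme of \citet{zhang2013}, with weights that depend only on the estimated subspace, as in \citet{chen2010}.

\subsection{CHOMP as a regression on slice contrasts}
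\label{sec:contrast}

Put $m=H-1$. Let $\Phi$ be an $n\times m$ matrix, determined by the slices, whose columns are an orthonormal basis of the vectors that are constant on slices and sum to zero. With $T=\Phi^\top\cX$, we have $\hat\Lambda=n^{-1}T^\top T$. Let $v_1,\ldots,v_m$ be orthonormal eigenvectors of $TT^\top$ in decreasing order of eigenvalue, chosen so that $T^\top v_j=(n\hat\lambda_j)^{1/2}\hat\eta_j$. For a unit vector $v\in\mathbb R^m$, write $y_v=n^{1/2}\Phi v$. If $\mu_j=\mu\hat\lambda_j^{-1/2}$, then $\hat b_j=\hat\lambda_j^{1/2}\hat\beta_j$ minimizes
\begin{equation}
\frac1{2n}\norm{y_v-\cX_cb}_2^2+\mu\sum_{k=1}^p\omega_{jk}|b_k|
\label{eq:lasso}
\end{equation}
at $v=v_j$. Up to scale, $y_{v_j}$ is the pseudo-response of \citet{lin2019}.

Now let $X\sim N(0,\Sigma)$, normalize $B$ so that $B^\top\Sigma B=I_d$, and put $U=\Sigma B$ and $Z=\cX B$. The matrix $W=\cX-ZU^\top$ has independent $N(0,\Sigma-UU^\top)$ rows and is independent of $(Z,\Phi)$. Hence
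\begin{equation}
T=AU^\top+G,\qquad A=\Phi^\top Z,\qquad G=\Phi^\top W,
\label{eq:T}
\end{equation}
where $G$ has independent $N(0,\Sigma-UU^\top)$ rows and is independent of $A$. When $m\ge d$, the matrix $A$ has rank $d$ almost surely, because $Z$ has a density and $\Phi$ takes finitely many values. Let the columns of $Q$ be an orthonormal basis of $\col(A)$, put $V=(v_1,\ldots,v_d)$, and define the \emph{overlap}
\[
\sigma=\sigma_d(V^\top Q).
\]

For every $v$, the Lasso \eqref{eq:lasso} estimates a vector in $\col(B)$ whose length is of order $n^{-1/2}\norm{A^\top v}_2$. Choosing the contrasts $v_j$ badly therefore weakens the signal but does not move the target out of the central subspace. We show that the error is at most of the order of the usual rate divided by $\sigma$. It then remains to bound the probability that $\sigma$ is small.

\section{Theoretical Results}

We treat $d$ as known and bounded. All proofs are in Sections A and B of the Supplementary Material. Let $u$ be the probability integral transform of $y$, randomized at atoms by the variable that breaks ties. Thus $u$ is uniform on $(0,1)$, and the slices are formed by ordering $u_1,\ldots,u_n$. Put $\Lambda_H=\var\{\E(X\mid\lceil Hu\rceil)\}$. We use three conditions.
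\begin{enumerate}[label=(C\arabic*)]
\item $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
\item The $d$th largest eigenvalue $\lambda$ of $\Lambda$ is positive.
\item $\Lambda_H\succeq\Lambda/2$.
\end{enumerate}
\citet{nghiem2022} present SIR for elliptical covariates, but their proof uses results that \citet{lin2019} derived under normality. Proposition \ref{prop:ell} below shows that the distinction matters here. Condition (C2) allows $\lambda$ to tend to zero and requires no gaps between the positive eigenvalues. Condition (C3) says that slicing keeps half of the signal. It is weaker than the sliced stability condition of both papers, which gives $\Lambda-\Lambda_H\preceq CH^{-\vartheta}\Lambda$ for some $\vartheta>0$ and is used with $H$ large. Conditions (C2) and (C3) imply $m\ge d$.

The tuning parameters and the rate are
\begin{equation}
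\mu_j=M\left(\frac{\ell}{n\hat\lambda_j}\right)^{1/2},\qquad
r_n=\left(\frac{s\ell}{n\lambda}\right)^{1/2},\qquad\text{where }\ \ell\ge\log\frac{ep}{s}+\frac Hs .
\label{eq:tuning}
\end{equation}
Throughout, $M\ge M_0$ for a sufficiently large $M_0$ depending only on $d$, $C_{\min}$ and $C_{\max}$. The positive constants $c$ and $C$ depend only on these three quantities and $M$, and may change from line to line. For fixed $H$ and large $p$, the choice $\ell=2\log(p)$ is allowed and gives the tuning parameters of \citet{nghiem2022} and \citet{lin2019}.

\begin{theorem}
\label{thm:main}
Assume (C1)--(C3) and use the tuning parameters \eqref{eq:tuning}. Put $H_1=H^{1/2}$, $H_d=H$ for $d\ge2$, and $\pi_n=e^{-s\ell}+Hn^{-1/2}+H/(n\lambda)$. The following hold for all $n$, $p$, $s$ and $H$.
\begin{enumerate}[label=(\alph*)]
\item For every $t>0$, the CHOMP estimator satisfies
\[
\pr\{\err(\hat B)>tr_n\}\le \frac{CH_d}{t}+Ce^{-s\ell}.
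\]
\item The CHOMP estimator also satisfies $\pr\{\err(\hat B)>Cr_n\}\le CpH/(n\lambda)^2+C\pi_n$.
\item The pooled estimator satisfies $\pr\{\err(\hat B^{\rm P})>CH^{1/2}r_n\}\le C\pi_n$.
\end{enumerate}
\end{theorem}

Suppose that $H$ is fixed and $p\to\infty$, so that $s\ell\ge\log(p)\to\infty$. Part (a) gives
\[
\err(\hat B)=O_p\left[\left\{\frac{s\log(p)}{n\lambda}\right\}^{1/2}\right]
\qquad\text{and}\qquad
\err(\hat B)=O_p\left[\left\{\frac{s\log(ep/s)}{n\lambda}\right\}^{1/2}\right]
\]
for $\ell=2\log(p)$ and for the smallest $\ell$ in \eqref{eq:tuning}, respectively. No relation between $p$ and $n\lambda$ is assumed. Part (b) recovers the earlier theorems, with a fixed constant and probability tending to one, whenever $n\lambda/p^{1/2}\to\infty$. It needs no bound on $\lambda_1/\lambda_d$. Part (c) gives that same conclusion for the pooled estimator for every $p$.

The next theorem shows that the tail in (a) and the threshold in (b) are properties of the estimator. When $d=1$, $\Sigma=I_p$ and $\norm{B}_2=1$, the value of $\lambda$ and the validity of (C3) do not depend on $B$.

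\begin{theorem}
\label{thm:lower}
Let $d=1$, $\Sigma=I_p$, $H\ge3$, $2\le s\le p$ and $\ell\ge H+\log(ep)$. Take any link and noise for which (C2) and (C3) hold. There is an absolute constant $c>0$ with the following property. If $r_n\le c$ and $n\lambda\le c(pH)^{1/2}$, then for each $t\in(0,1/r_n)$ there is a unit vector $B$ with $s$ non-zero entries for which
\[
\pr\{\err(\hat B)\ge tr_n\}\ge c\min(1,H^{1/2}/t).
\]
\end{theorem}

For the single index model, Theorem \ref{thm:main}(a) is therefore sharp in both $t$ and $H$, and the transition occurs when $n\lambda$ is of order $(pH)^{1/2}$. This is the order of the familiar threshold for spiked random matrices \citep{baik2005}. Below it, no bound $Cr_n$ with a fixed constant holds with probability tending to one. Moreover, integrating the tail in Theorem \ref{thm:main}(a) and taking $t=1/(2r_n)$ in Theorem \ref{thm:lower} shows that the largest value of $\E\{\err(\hat B)^2\}$ over $B$ is then of order $\min(1,H^{1/2}r_n)$. For fixed $H$, the squared error is $O_p(r_n^2)$, but its mean can be of order $r_n$.

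We turn to variable selection. Below the threshold, the columns of $\hat B$ estimate random linear combinations of the columns of $B$, so the natural target is the active set $S$. Let $\rho=\min_{k\in S}\norm{\cP(B)e_k}_2$.

\begin{theorem}
\label{thm:select}
Assume (C1)--(C3), let $H$ be fixed and $p\to\infty$, and take $\ell=2\log(p)$. Suppose that $\tau\le\rho/3$ and $n\lambda\tau^2/\log(p)\to\infty$. Then the set of non-zero rows of $\hat B^*$ equals $S$ with probability tending to one, and
\[
\err(\hat B^*)=O_p\left[\{s/(n\lambda)\}^{1/2}\right].
\]
\end{theorem}

A suitable $\tau$ exists whenever $n\lambda\rho^2/\log(p)\to\infty$. For $d=1$, a fixed link and coefficients of equal size, this reads $n/\{s\log(p)\}\to\infty$. \citet{neykov2016} show that a sample size of order $s\log(p-s)$ is necessary in that setting. Theorem 2 of \citet{nghiem2022}, which concerns the supports of the individual directions, assumes $\nu>1$, mutual incoherence and $s^3=o(n)$. Its bound on the squared error also has an extra factor $\log(p)$.

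Our last result shows that no $\nu<1$ can be allowed for general elliptical covariates, even sub-Gaussian ones.

\begin{proposition}
\label{prop:ell}
Fix an odd $H\ge3$. Let $X=\xi X'$, where $X'\sim N(0,I_p)$ and $\xi$ is independent of $X'$ and uniform on $\{1,2\}$. Choose $z_0$ with $\pr(|X_1|>z_0)=1/H$, and let
\[
y=\operatorname{sign}(X_1)1(|X_1|\le z_0)+2\cdot1(|X_1|>z_0)+\varepsilon,
\]
with $\varepsilon$ uniform on $(0,1/2)$. Then $d=s=1$, $\lambda$ is a positive constant and $\Lambda_H=\Lambda$. If $n\to\infty$, $p/n\to\infty$ and $\ell=2\log(p)$, then $\hat B=0$ with probability tending to one.
\end{proposition}

\section{Discussion}

For Gaussian covariates and a fixed number of slices, CHOMP and Lasso SIR keep their rate of convergence in every dimension. The reason is that the noise in the slice means favors no contrast over another. Even when the leading eigenvectors are almost pure noise, they usually retain a fixed share of the signal. They occasionally retain very little, which produces the heavy tail and is a reason to prefer the pooled estimator when $p$ exceeds $(n\lambda)^2/H$. In Proposition \ref{prop:ell}, the noise does favor one contrast, and that contrast carries no signal.

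Several questions remain. For $d\ge2$, we do not know whether the factor $H$ in Theorem \ref{thm:main}(a) can be lowered to $H^{1/2}$. Theorem \ref{thm:lower} concerns the tuning parameters \eqref{eq:tuning} and does not cover cross-validation. We have also not studied the choice of $d$ or $\tau$ from the data, or the projection information criterion of \citet{nghiem2022} when $p>n$.

\newpage
\appendix
\begin{center}\bfseries\Large Supplementary Material\end{center}

\section{Additional Lemmas and Propositions}

We assume (C1)--(C3), keep the notation of Section \ref{sec:contrast}, and put $\mu=M(\ell/n)^{1/2}$. Since $B^\top\Sigma B=I_d$, the eigenvalues of $U^\top U$ lie in $[C_{\min},C_{\max}]$ and those of $B^\top B$ lie in $[C_{\max}^{-1},C_{\min}^{-1}]$. Also $H\le s\ell$ and $\lambda\le C_{\max}$, so $s\ell/n\le C_{\max}r_n^2$. We use Bernstein's inequality and net arguments in their standard forms \citep[Chapters 2 and 4]{vershynin2018}.

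If a matrix $D$ has rank $d$ and $\hat P$ is an orthogonal projection of rank at most $d$, then
\begin{equation}
\norm{\hat P-\cP(D)}_F^2\le 2d-2\tr\{\hat P\cP(D)\}=2\norm{(I-\hat P)\cP(D)}_F^2\le\frac{2\norm{(I-\hat P)D}_F^2}{\sigma_d(D)^2}.
\label{eq:pert}
\end{equation}

\subsection{A Lasso bound for all contrasts}

Let $\Pi$ be the projection onto the span of the constant vector and the columns of $Z$. For a unit vector $v\in\mathbb R^m$, define
\[
\alpha_v=n^{-1/2}(B^\top\hat\Sigma B)^{-1}A^\top v,\qquad \tilde b_v=B\alpha_v,\qquad g_v=n^{-1}\cX_c^\top(y_v-\cX_c\tilde b_v).
\]
Thus $\alpha_v$ is the least squares coefficient of $y_v$ on $Z$ with an intercept, and the pseudo-true parameter $\tilde b_v$ lies in $\col(B)$. The residual is $(I-\Pi)y_v$, so
\begin{equation}
g_v=n^{-1/2}W^\top(I-\Pi)\Phi v.
\label{eq:g}
\end{equation}
That the Lasso treats a non-linear response as a noisy linear one is known from \citet{plan2016}. The use of the $s$ largest entries of the gradient to obtain $\log(ep/s)$ follows \citet{bellec2018}.

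\begin{lemma}
\label{lem:lasso}
There is $c_0>0$ such that, if $r_n\le c_0$, the following hold on an event $\cG$ of probability at least $1-2e^{-s\ell}$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{B^\top\hat\Sigma B-I_d}_2\le1/2$, and $\delta^\top\hat\Sigma\delta\ge C_{\min}\norm{\delta}_2^2/2$ whenever $\norm{\delta}_1\le5s^{1/2}\norm{\delta}_2$.
\item For every unit $v$, every minimizer $\hat b$ of \eqref{eq:lasso} with unit weights satisfies $\norm{\hat b-\tilde b_v}_2\le10\mu s^{1/2}/C_{\min}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix unit vectors $\theta,\theta',v$. By \eqref{eq:g}, $\theta^\top g_v$ is, given $(Z,\Phi)$, centered normal with variance at most $C_{\max}/n$. Bernstein's inequality applies to $\theta^\top(\hat\Sigma-\Sigma)\theta'$, whose mean is $O(1/n)$. Take $1/4$-nets of the unit sphere of $\mathbb R^m$ and of the unit sphere on each support of size $s$. Their sizes are at most $9^m$ and, in total, $\binom ps9^s$, and both are at most $e^{Cs\ell}$. A union bound gives an event $\cG$ of the stated probability on which
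\[
|\theta^\top(\hat\Sigma-\Sigma)\theta'|\le\zeta,\qquad|\theta^\top g_v|\le\zeta,\qquad\zeta=C_1(s\ell/n)^{1/2},
\]
for all $s$-sparse unit $\theta,\theta'$ and all unit $v$. Here $C_1$ depends only on $C_{\max}$. Choose $c_0$ so that $\zeta\le C_{\min}/72$, and take $M_0\ge2C_1$.

The first claim in (i) holds because every vector in $\col(B)$ is $s$-sparse. For the second, sort the entries of $\delta$ by magnitude and cut them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\norm{\delta}_2+s^{-1/2}\norm{\delta}_1\le6\norm{\delta}_2$. Hence $|\delta^\top(\hat\Sigma-\Sigma)\delta|\le36\zeta\norm{\delta}_2^2$.

The same decomposition gives $\delta^\top g_v\le(\mu/2)(s^{1/2}\norm{\delta}_2+\norm{\delta}_1)$ for every $\delta$. Take $\delta=\hat b-\tilde b_v$. Comparing the values of \eqref{eq:lasso} at $\hat b$ and $\tilde b_v$ gives
\[
\tfrac12\delta^\top\hat\Sigma\delta\le\delta^\top g_v+\mu(2\norm{\delta_S}_1-\norm{\delta}_1)\le\tfrac12\mu(5s^{1/2}\norm{\delta}_2-\norm{\delta}_1).
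\]
So $\delta$ lies in the cone in (i), and (ii) follows.
\end{proof}

\subsection{The signal in the slice means}

\begin{lemma}
\label{lem:signal}
We have $\sigma_d(A)\ge(n\lambda/C_{\max})^{1/2}/8$ with probability at least $1-CHn^{-1/2}-CH/(n\lambda)$. If $d=1$ and $\Sigma=I_p$, then $\E\norm{A}_2^2\le n\lambda+H$.
\end{lemma}

\begin{proof}
Let $z=B^\top X$ and $\Lambda_z=\var\{\E(z\mid y)\}$. Since $\Lambda=U\Lambda_zU^\top$, the eigenvalues of $\Lambda_z$ are at least $\lambda/C_{\max}$. Note that $\E(z\mid u)=\E(z\mid y)$. Put $k(u)=\Lambda_z^{-1/2}\E(z\mid u)$, and let $\bar k_h$ be the mean of $k$ over $((h-1)/H,h/H]$. Then $\sum_h\bar k_h=0$, and by (C3) the matrix $\Gamma=H^{-1}\sum_h\bar k_h\bar k_h^\top$ satisfies $I_d/2\preceq\Gamma\preceq I_d$. In particular, $\norm{\bar k_h}_2^2\le H$ and $\sum_h\norm{\bar k_h}_2^2\le Hd$.

Let $J_h^\circ=\{i:\lceil Hu_i\rceil=h\}$. Define three $n\times d$ matrices. The $i$th row of $K$ is $k(u_i)^\top$, that of $K^\circ$ is $\bar k_h^\top$ for $i\in J_h^\circ$, and that of $\hat K$ is $\bar k_h^\top$ for $i\in J_h$. The matrix $n^{-1}K^{\circ\top}K$ is an average of independent terms with mean $\Gamma$, so
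\[
\E\norm{n^{-1}K^{\circ\top}K-\Gamma}_F^2\le Hd/n.
\]
Put $D_h=\#\{i:u_i\le h/H\}-nh/H$. Then $|J_h\triangle J_h^\circ|\le|D_h|+|D_{h-1}|$, and $\E(|D_h|\mid u_i)\le1+n^{1/2}/2$ for each $i$. Also $\norm{\hat K-K^\circ}_F^2\le2\sum_h\norm{\bar k_h}_2^2|J_h\triangle J_h^\circ|$. It follows that
\[
\E\norm{n^{-1}(\hat K-K^\circ)^\top K}_F^2\le n^{-2}\sum_i\E\{\norm{k(u_i)}_2^2\norm{\hat K-K^\circ}_F^2\}\le2Hd^2(2+n^{1/2})/n.
\]
By Markov's inequality, $\sigma_d(\hat K^\top K)\ge n/4$ with probability at least $1-CHn^{-1/2}$. Since $\hat K=\Phi\Phi^\top\hat K$ and $\hat K^\top\hat K=n\Gamma\preceq nI_d$, we then have $\sigma_d(\Phi^\top K)\ge n^{1/2}/4$.

Finally, write $Z=K\Lambda_z^{1/2}+Z'$. Given $u_1,\ldots,u_n$, the rows of $Z'$ are independent and centered. The diagonal entries of $\Phi\Phi^\top$ equal $m/n$, so $\E\norm{\Phi^\top Z'}_F^2\le md$. Another use of Markov's inequality proves the first claim. The second follows from $\E\norm{A}_F^2\le n\tr(\Lambda_z)+md$.
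\end{proof}

\subsection{A small-ball inequality for the overlap}

If $m=d$, then $\sigma=1$, so we assume $m>d$ in this subsection. Let the columns of the $p\times q$ matrix $O$ be an orthonormal basis of $\{\col(B)+\col(U)\}^\perp$, so that $p-2d\le q\le p$. Put
\[
R=G(I-OO^\top),\qquad G_1=GO,\qquad w=AU^\top+R,\qquad N=G_1G_1^\top,
\]
with $N=0$ if $q=0$. Then $\Psi=TT^\top$ equals $ww^\top+N$. Define
\[
\Delta=3\{\lambda_{\max}(N)-\lambda_{\min}(N)\}+2\norm{R}_2^2.
\]
The rows of $R$ are independent centered normal vectors whose covariance has rank at most $2d$ and norm at most $C_{\max}$. The mean of $N$ is a multiple of $I_m$. A net argument shows that, for $x>0$, each of the bounds
\begin{equation}
\norm{R}_2^2\le C(m+x),\qquad\norm{N-\E N}_2\le C[\{q(m+x)\}^{1/2}+m+x]
\label{eq:conc}
\end{equation}
fails with probability at most $e^{-x}$. Consequently,
\begin{equation}
\E\Delta^2\le Cm(q+m).
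\label{eq:Delta}
\end{equation}

Let $P=VV^\top$. Write $PQ=\sum_{i=1}^d\sigma_ia_i\theta_i^\top$, where $\sigma_1\ge\cdots\ge\sigma_d=\sigma$, the $a_i$ form an orthonormal basis of $\col(V)$, and the $\theta_i$ form an orthonormal basis of $\mathbb R^d$. The next lemma is deterministic. It says that a small overlap can only arise at the scale of the noise, however large $\norm{A}_2$ is.

\begin{lemma}
\label{lem:det}
If $\sigma^2\le1/2$, then $a_d^\top\Psi a_d-\lambda_{\min}(N)\le\Delta$ and $C_{\min}\sigma_d(A)^2\le6\Delta$.
\end{lemma}

\begin{proof}
Write $a=a_d$, $\bar\sigma=(1-\sigma^2)^{1/2}$ and $\Delta_0=\lambda_{\max}(N)-\lambda_{\min}(N)$. We have $Q\theta_d=\sigma a+\bar\sigma a'$ for a unit vector $a'$ orthogonal to $\col(V)$. Then $Q^\top a=\sigma\theta_d$ and $Q^\top a'=\bar\sigma\theta_d$. With $b=UA^\top Q\theta_d$, this gives
\[
w^\top a=\sigma b+R^\top a,\qquad w^\top a'=\bar\sigma b+R^\top a'.
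\]
Hence $w^\top a=(\sigma/\bar\sigma)w^\top a'+R^\top\{a-(\sigma/\bar\sigma)a'\}$, where $0\le\sigma/\bar\sigma\le1$. Since $a^\top\Psi a'=0$ and $a^\top a'=0$, we have $\langle w^\top a,w^\top a'\rangle=-a^\top Na'\le\Delta_0$. Therefore
\[
\norm{w^\top a}_2^2\le\Delta_0+2^{1/2}\norm{R}_2\norm{w^\top a}_2\le\Delta_0+\norm{R}_2^2+\norm{w^\top a}_2^2/2.
\]
So $\norm{w^\top a}_2^2\le2\Delta_0+2\norm{R}_2^2$, which gives the first claim. Next, $a'^\top\Psi a'\le a^\top\Psi a$, so $\norm{w^\top a'}_2^2\le\Delta$. It follows that $\norm{b}_2\le2^{1/2}(\Delta^{1/2}+\norm{R}_2)\le(6\Delta)^{1/2}$. The second claim follows from $\norm{b}_2^2\ge C_{\min}\sigma_d(A)^2$.
\end{proof}

We next construct a bounded vector field on the space $\mathbb S$ of symmetric $m\times m$ matrices. Its divergence is non-negative, and is large where $\sigma$ is small. Fix $Q$ and $\gamma>0$, and regard $P$, $\sigma$ and $a_d$ as functions of $\Psi\in\mathbb S$. Let $\psi_1\ge\cdots\ge\psi_m$ be the eigenvalues of $\Psi$. For an $m\times d$ matrix $Y$, put
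\[
F(Y)=\tr\{(Y^\top Y+\gamma^2I_d)^{1/2}\},\qquad\text{so that}\qquad\nabla F(Y)=Y(Y^\top Y+\gamma^2I_d)^{-1/2}.
\]
Let $\phi(\Psi)$ be the symmetric part of $\nabla F(PQ)Q^\top$. It has spectral norm at most $1$ and nuclear norm at most $d$, and it is smooth on the set where $\psi_d>\psi_{d+1}$.

\begin{lemma}
\label{lem:div}
Where $\psi_d>\psi_{d+1}$,
\[
\dv\phi(\Psi)\ge\frac{\gamma^2(1-\sigma^2)}{2(\sigma^2+\gamma^2)^{3/2}(a_d^\top\Psi a_d-\psi_m)}\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\varrho_i=(\sigma_i^2+\gamma^2)^{1/2}$. For an $m\times d$ matrix $D$, write $D_{ij}=a_i^\top D\theta_j$. The formula for the second derivative of a trace function gives, at $Y=PQ$,
\[
\nabla^2F[D,D]=\sum_j\frac{\norm{D\theta_j}_2^2}{\varrho_j}-\sum_{i,j}\frac{(\sigma_iD_{ij}+\sigma_jD_{ji})^2}{2\varrho_i\varrho_j(\varrho_i+\varrho_j)}.
\]
The first sum is at least $\sum_{i,j}D_{ij}^2/\varrho_j$. By the Cauchy--Schwarz inequality,
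\[
(\sigma_iD_{ij}+\sigma_jD_{ji})^2\le(\varrho_i+\varrho_j)(\sigma_i^2D_{ij}^2/\varrho_i+\sigma_j^2D_{ji}^2/\varrho_j),
\]
so the second sum is at most $\sum_{i,j}\sigma_i^2D_{ij}^2/(\varrho_i^2\varrho_j)$. Hence
\begin{equation}
\nabla^2F[D,D]\ge\sum_{i,j}\frac{\gamma^2D_{ij}^2}{\varrho_i^2\varrho_j}\ge\frac{\gamma^2D_{dd}^2}{\varrho_d^3}.
\label{eq:hess}
\end{equation}

We compute the divergence in the orthonormal basis of $\mathbb S$ formed by the matrices $v_jv_j^\top$ and $E_{jk}=2^{-1/2}(v_jv_k^\top+v_kv_j^\top)$, $j<k$. The derivative of $P$ in the direction $E_{jk}$ is $E_{jk}/(\psi_j-\psi_k)$ if $j\le d<k$. It is zero in every other basis direction. For $j\le d<k$, we have $a_d^\top E_{jk}Q\theta_d=2^{-1/2}(a_d^\top v_j)(v_k^\top Q\theta_d)$. So \eqref{eq:hess} gives
\[
\dv\phi=\sum_{j\le d<k}\frac{\nabla^2F[E_{jk}Q,E_{jk}Q]}{\psi_j-\psi_k}
\ge\frac{\gamma^2}{2\varrho_d^3}\sum_{j\le d}\frac{(a_d^\top v_j)^2}{\psi_j-\psi_m}\sum_{k>d}(v_k^\top Q\theta_d)^2 .
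\]
The sum over $k$ equals $1-\sigma^2$. The weights $(a_d^\top v_j)^2$ sum to one, so by Jensen's inequality the sum over $j$ is at least $1/(a_d^\top\Psi a_d-\psi_m)$.
\end{proof}

Integrating this divergence by parts gives the key estimate. Its constant does not depend on $A$ or on $p$.

\begin{proposition}
\label{prop:small}
If $q\ge10m$, then $\pr(\sigma\le\gamma\mid A)\le Cm\gamma$ for every $\gamma>0$.
\end{proposition}

\begin{proof}
We condition on $A$ throughout, and we may assume $\gamma^2\le1/2$. Since $\psi_m\ge\lambda_{\min}(N)$, Lemmas \ref{lem:det} and \ref{lem:div} give
\begin{equation}
1(\sigma\le\gamma)\le12\gamma\,\Delta\dv\phi(\Psi)
\label{eq:key}
\end{equation}
wherever $\psi_d>\psi_{d+1}$. Step 2 shows that $N$ has a density given $R$, so \eqref{eq:key} holds almost surely. It suffices to prove that $\E(\Delta\dv\phi)\le Cm$.

\emph{Step 1: the law of $G_1$ given $R$.} Let $z=B^\top X$. A row of $(G_1,R)$ has the law of $(O^\top X,(I-OO^\top)X-Uz)$, and this pair is independent of $z$. The second component and $z$ together carry the same information as $(I-OO^\top)X$. The conditional covariance of the first component given the second is therefore
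\[
\Omega=\var\{O^\top X\mid(I-OO^\top)X\}=(O^\top\Sigma^{-1}O)^{-1}\succeq C_{\min}I_q .
\]
So $G_1=\Theta+\Xi\Omega^{1/2}$, where $\Theta=\E(G_1\mid R)$ and $\Xi$ is a standard Gaussian matrix independent of $R$. The rows of $\Theta$ are independent centered normal vectors whose covariance has rank at most $2d$ and norm at most $C_{\max}$. Hence $\Theta$ satisfies the bound for $R$ in \eqref{eq:conc}.

Unconditionally, $G_1=\Xi'(O^\top\Sigma O)^{1/2}$ for a standard Gaussian $m\times q$ matrix $\Xi'$. For $q\ge m+4$ and $x\ge1$, Proposition 10.4 of \citet{halko2011} states that
\[
\pr\{\sigma_m(\Xi')^{-1}\ge xe\,q^{1/2}/(q-m+1)\}\le x^{-(q-m+1)}.
\]
Since $m\ge2$ and $q\ge10m$, it follows that $\E\norm{N^{-1}}_2^4\le Cq^{-4}$.

\emph{Step 2: a score for $N$.} This step is a non-central version of the Stein--Haff identity \citep{haff1979}. Condition on $R$. The map $G_1\mapsto N$ is a submersion at matrices of full rank, so $N$ has a density $f_R$ on $\mathbb S$. For $E\in\mathbb S$, consider the vector field $Y(G_1)=EN^{-1}G_1/2$. The derivative of $N$ along $Y$ equals $E$. The derivative of $Y$ in a direction $D$ is
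\[
\tfrac12EN^{-1}\{D(I_q-G_1^\top N^{-1}G_1)-G_1D^\top N^{-1}G_1\},
\]
so $\dv Y=(q-m-1)\tr(EN^{-1})/2$. For a smooth compactly supported function $\chi$ on $\mathbb S$, Gaussian integration by parts gives
\[
\E\{\langle\nabla\chi(N),E\rangle\mid R\}=\E\{\chi(N)\langle\cS,E\rangle\mid R\},
\]
where $\cS$ is the symmetric part of
\[
\tfrac12N^{-1}\{\Xi\Xi^\top+\Theta\Omega^{-1/2}\Xi^\top-(q-m-1)I_m\}.
\]
To justify this, replace $N^{-1}$ by $(N+\delta I_m)^{-1}$ in $Y$ and let $\delta\downarrow0$. Dominated convergence applies for almost every $R$ by the inverse moment bound in Step 1. Thus $f_R$ belongs to the Sobolev space $W^{1,1}(\mathbb S)$, with $\nabla f_R=-f_R\,\E(\cS\mid N,R)$. The spectral norm of the matrix in braces has $L^4$ norm at most $C(qm)^{1/2}$, by the bounds \eqref{eq:conc} applied to $\Theta$ and $\Xi\Xi^\top$. Hence
\begin{equation}
\E\norm{\cS}_2^2\le Cm/q .
\label{eq:score}
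\end{equation}

\emph{Step 3: integration by parts.} Given $R$, regard $\phi$ as the function $\phi(ww^\top+N)$ of $N$. We claim that
\begin{equation}
\int g\dv\phi\le-\int\langle\nabla g,\phi\rangle\qquad\text{for all non-negative }g\in W^{1,1}(\mathbb S).
\label{eq:ibp}
\end{equation}
First let $g$ be smooth with compact support. Multiply it by a cutoff in $\psi_d-\psi_{d+1}$ that is zero below $\delta$, is one above $2\delta$, and has gradient $O(1/\delta)$. Integration by parts is valid for the product. The Jacobian of the spectral decomposition is proportional to $\prod_{j<k}(\psi_j-\psi_k)$, so the part of a bounded set where $\psi_d-\psi_{d+1}\le2\delta$ has volume $O(\delta^2)$. Since $\phi$ is bounded, the term containing the gradient of the cutoff vanishes as $\delta\downarrow0$. Since $\dv\phi\ge0$, Fatou's lemma gives \eqref{eq:ibp}. A general $g$ is the limit, in $W^{1,1}$ and almost everywhere, of non-negative smooth functions with compact support, and Fatou's lemma applies again.

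Given $R$, the quantity $\Delta$ is a Lipschitz function of $N$, and Weyl's inequality gives $|\langle\nabla\Delta,\phi\rangle|\le6$. By \eqref{eq:Delta} and \eqref{eq:score}, $g=\Delta f_R$ lies in $W^{1,1}(\mathbb S)$ for almost every $R$. Apply \eqref{eq:ibp} to this $g$ and average over $R$. We obtain
\[
\E(\Delta\dv\phi)\le d\,\E(\Delta\norm{\cS}_2)+6\le C(qm)^{1/2}(m/q)^{1/2}+6\le Cm.\qedhere
\]
\end{proof}

For a single index, a direct comparison gives a better dependence on $m$.

\begin{lemma}
\label{lem:one}
If $d=1$, there is a vector $v_0$, uniform on the unit sphere of $\mathbb R^m$ and independent of $A$, such that
\[
\sigma\ge|Q^\top v_0|-2C_{\min}^{-1/2}\norm{R}_2/\norm{A}_2 .
\]
\end{lemma}

\begin{proof}
Choose $v_0$ uniformly among the unit leading eigenvectors of $GG^\top$. It is uniform on the sphere because the law of $G$ is invariant under rotations of $\mathbb R^m$. We have $\norm{T^\top v_1}_2\ge\norm{T^\top v_0}_2$ and $\norm{G^\top v_1}_2\le\norm{G^\top v_0}_2$. Put $t_i=|A^\top v_i|$ and $b=\norm{GU}_2/\norm{U}_2^2$. Expanding the squares with \eqref{eq:T} gives $t_1^2+2bt_1\ge t_0^2-2bt_0$. So $t_1+b\ge t_0-b$. Finally, $GU=RU$, so $b\le C_{\min}^{-1/2}\norm{R}_2$.
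\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem 1}

The error never exceeds $(2d)^{1/2}$. All three parts are therefore trivial, for $C$ large, when $r_n>\min(c_0,1)$. Assume $r_n\le\min(c_0,1)$, and let $\tilde B=(\tilde b_{v_1},\ldots,\tilde b_{v_d})$. Since
\[
\tilde B=n^{-1/2}B(B^\top\hat\Sigma B)^{-1}(A^\top Q)(Q^\top V),
\]
Lemma \ref{lem:lasso}(i) gives $\sigma_d(\tilde B)\ge cn^{-1/2}\sigma_d(A)\sigma$ on $\cG$. Let $\cG'$ be the intersection of $\cG$ with the event in Lemma \ref{lem:signal}, so that $\pr(\cG')\ge1-C\pi_n$. Lemma \ref{lem:lasso}(ii) holds for all $v$ at once, so it applies to the data-dependent vectors $v_j$. By \eqref{eq:pert}, on $\cG'$ we have
\begin{equation}
\sigma_d(\tilde B)\ge c\lambda^{1/2}\sigma,\qquad\err(\hat B)\le C_2r_n/\sigma,
\label{eq:basic}
\end{equation}
where we may take $C_2\ge(2d)^{1/2}$. By Lemma \ref{lem:det}, Markov's inequality and \eqref{eq:Delta},
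\begin{equation}
\pr(\cG',\ \sigma^2\le1/2)\le\pr(\Delta\ge cn\lambda)\le\frac{Cm(q+m)}{(n\lambda)^2}.
\label{eq:super}
\end{equation}
Since $m/(n\lambda)\le r_n^2\le1$, \eqref{eq:basic} and \eqref{eq:super} prove (b).

For (a), we claim that
\begin{equation}
\pr(\cG',\ \sigma>\gamma)\ge1-CH_d\gamma-Ce^{-s\ell}\qquad\text{for all }\gamma\ge r_n.
\label{eq:overlap}
\end{equation}
We may assume $\gamma^2\le1/2$. Because $H\le s\ell$, we have $Hn^{-1/2}+H/(n\lambda)\le CH^{1/2}r_n\le CH_d\gamma$. So it is enough to bound $\pr(\cG',\sigma\le\gamma)$. This probability is zero if $m=d$. Otherwise there are three cases.
\begin{itemize}
\item If $d\ge2$ and $q\ge10m$, it is at most $Cm\gamma$ by Proposition \ref{prop:small}.
\item If $d\ge2$ and $q<10m$, it is at most $Cr_n^4\le C\gamma$ by \eqref{eq:super}.
\item If $d=1$, then \eqref{eq:conc} gives $\norm{R}_2^2\le Cs\ell$ outside an event of probability $e^{-s\ell}$. On $\cG'$, Lemma \ref{lem:one} then gives $\sigma\ge|Q^\top v_0|-Cr_n$. Also $\pr(|Q^\top v_0|\le x)\le Cm^{1/2}x$ for all $x>0$. Take $x=\gamma+Cr_n$.
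\end{itemize}
This proves \eqref{eq:overlap}. If $t>C_2/r_n$, the event in (a) is empty. Otherwise, (a) follows from \eqref{eq:basic} and \eqref{eq:overlap} with $\gamma=C_2/t$.

For (c), let $\hat D=(\hat b_1,\ldots,\hat b_m)$ and $\tilde D=(\tilde b_{v_1},\ldots,\tilde b_{v_m})$. If $T^\top v_j=0$, we set $\hat b_j=0$, which minimizes \eqref{eq:lasso}. On $\cG'$, Lemma \ref{lem:lasso} gives $\norm{\hat D-\tilde D}_F\le C(Hs\ell/n)^{1/2}$. Since $(v_1,\ldots,v_m)$ is an orthogonal matrix, $\tilde D$ has column space $\col(B)$ and $\sigma_d(\tilde D)\ge c\lambda^{1/2}$. Let $\hat P=\cP(\hat B^{\rm P})$. Then $\hat P\hat D$ is a best approximation of $\hat D$ of rank at most $d$, so $\norm{(I-\hat P)\tilde D}_F\le2\norm{\hat D-\tilde D}_F$. Now (c) follows from \eqref{eq:pert}. \qed

\subsection{Proof of Theorem 2}

Let $B$ have entries $B_1=(1-t^2r_n^2)^{1/2}$, $B_k=tr_n(s-1)^{-1/2}$ for $2\le k\le s$, and $B_k=0$ for $k>s$. Since $\Sigma=I_p$, we have $U=B$, $R=0$ and $q=p-1$. So $\Psi=AA^\top+N$, where $N$ is a standard $m\times m$ Wishart matrix with $q$ degrees of freedom, independent of $A$. The assumptions give $H\le c^2n\lambda$ and $p\ge(n\lambda)^2/(c^2H)\ge H/c^6$. For small $c$, we thus have $H\le n\lambda$ and $q\ge32m$. The constants $C$, $c_1$ and $C_3$ below are absolute and do not depend on $c$.

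\emph{Step 1: the overlap is small with the stated probability.} Let $\nu_1>\cdots>\nu_m$ be the eigenvalues of $N$. Their density is proportional to $\prod_j\nu_j^{(q-m-1)/2}e^{-\nu_j/2}\prod_{j<k}(\nu_j-\nu_k)$. Multiply it by $\nu_1$, differentiate in $\nu_1$ and integrate. The boundary terms vanish, and \eqref{eq:conc} gives
\begin{equation}
\E\sum_{k\ge2}\frac{\nu_1}{\nu_1-\nu_k}=\frac{\E\nu_1-q+m-1}2\le C(qm)^{1/2}.
\label{eq:gaps}
\end{equation}
Work in an eigenbasis of $N$ with independent random signs. In this basis $A=\norm{A}_2\,\omega$, where $\omega$ is uniform on the unit sphere. Let $\omega'=(\omega_2',\ldots,\omega_m')$ be $(\omega_2,\ldots,\omega_m)$ scaled to unit length. Then $\omega_1$, $\omega'$, $(\nu_1,\ldots,\nu_m)$ and $\norm{A}_2$ are independent. By Lemma \ref{lem:signal}, Chebyshev's inequality for a diagonal entry of $N$, and \eqref{eq:gaps}, each of the events
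\[
\norm{A}_2^2\le8n\lambda,\qquad\nu_1\ge q/2,\qquad\sum_{k\ge2}\frac{\omega_k'^2\nu_1}{\nu_1-\nu_k}\le C(q/m)^{1/2}
\]
has probability at least $3/4$. Their intersection has probability at least $1/4$ and is independent of $\omega_1$. On it, for small $c$,
\[
\sum_{k\ge2}\frac{A_k^2}{\nu_1-\nu_k}\le\frac{Cn\lambda}{(qm)^{1/2}}\le\frac12 .
\]
The leading eigenvalue $\psi_1>\nu_1$ of $\Psi$ solves $\sum_kA_k^2/(\psi_1-\nu_k)=1$, so $\psi_1-\nu_1\le2A_1^2$. The first coordinate of the equation $\Psi v_1=\psi_1v_1$ gives $|A_1||A^\top v_1|\le\psi_1-\nu_1$. Hence $\sigma\le2|\omega_1|$. Since $m\ge2$, the probability that $|\omega_1|\le1/(2t)$ is at least a constant multiple of $\min(1,m^{1/2}/t)$. Therefore
\begin{equation}
\pr(\sigma\le1/t,\ \norm{A}_2^2\le8n\lambda)\ge c_1\min(1,H^{1/2}/t).
\label{eq:smallsigma}
\end{equation}

\emph{Step 2: the Lasso then misses the small coefficients.} Since $\ell\ge H+\log(ep)$, the union bound used in Lemma \ref{lem:lasso} shows that, with probability at least $1-Ce^{-\ell}$, each of
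\[
\sup_{\norm{v}_2=1}\norm{g_v}_\infty,\qquad\norm{(\hat\Sigma-I)e_1}_\infty,\qquad\norm{(\hat\Sigma-I)B}_\infty,\qquad|B^\top\hat\Sigma B-1|
\]
is at most $C_3(\ell/n)^{1/2}\le1/2$. Work on this event and the event in \eqref{eq:smallsigma}, and let $v=v_1$. Let $b^*e_1$ minimize \eqref{eq:lasso} among the multiples of $e_1$. Since $\norm{y_v}_2^2=n$, we have $|b^*|\le2$ and $|\alpha_v|\le2$. Moreover, $|\alpha_v|\le2n^{-1/2}\norm{A}_2\sigma\le6\lambda^{1/2}/t$. So $|\alpha_vB_k|\le9(\ell/n)^{1/2}$ for $k\ge2$. For these $k$, the $k$th entry of
\[
n^{-1}\cX_c^\top(y_v-b^*\cX_ce_1)=g_v+\alpha_v\hat\Sigma B-b^*\hat\Sigma e_1
\]
has absolute value at most $(5C_3+9)(\ell/n)^{1/2}$, which is less than $\mu$ when $M_0$ is large. Thus $b^*e_1$ satisfies the optimality conditions of \eqref{eq:lasso}, with strict inequality for $k\ge2$. All minimizers have the same fitted values, so all of them vanish for $k\ge2$. It follows that $\err(\hat B)\ge\norm{\{I-\cP(\hat B)\}B}_2\ge tr_n$.

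Finally, $e^{-\ell}\le1/p\le c^2H/(n\lambda)^2\le c^2r_n\le c^2\min(1,1/t)$. For small $c$, the probability lost in Step 2 is at most half of the bound in \eqref{eq:smallsigma}. \qed

\subsection{Proof of Theorem 3}

Since $s\rho^2\le d$, the assumptions imply $r_n\to0$. So $\pr(\cG)\to1$, and \eqref{eq:basic} and \eqref{eq:overlap} give $\sigma_d(\tilde B)^{-1}=O_p(\lambda^{-1/2})$.

\emph{Step 1: the oracle estimator.} Let $b_v^\orc$ be the least squares coefficient of $y_v$ on the columns of $\cX_c$ in $S$, padded with zeros. Put $B^\orc=(b_{v_1}^\orc,\ldots,b_{v_d}^\orc)$. We claim that, uniformly over unit $v$,
\begin{equation}
\norm{b_v^\orc-\tilde b_v}_2=O_p\{(s/n)^{1/2}\},\qquad\norm{b_v^\orc-\tilde b_v}_\infty=O_p[\{\log(p)/n\}^{1/2}].
\label{eq:oracle}
\end{equation}
The difference is linear in $v$ and $m$ is fixed, so it suffices to treat a fixed $v$. On $S$ the difference equals $\hat\Sigma_{S,S}^{-1}(g_v)_S$, and $\E\norm{(g_v)_S}_2^2\le C_{\max}s/n$. With Lemma \ref{lem:lasso}(i), this gives the first bound.

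If $s=d$, the difference is zero. Otherwise, write $\cX_S=(Z,\Xi)D$, where $D^\top D=\Sigma_{S,S}$ and $\Xi$ is a standard Gaussian $n\times(s-d)$ matrix independent of $(Z,\Phi)$. Split $D(b_v^\orc-\tilde b_v)_S$ into $\delta_1\in\mathbb R^d$ and $\delta_2\in\mathbb R^{s-d}$. These are the least squares coefficients of $(I-\Pi)y_v$ on $Z$ and $\Xi$ with an intercept. Condition on $(Z,\Phi)$. The vector $\delta_2$ is a function of $(I-\Pi)\Xi$ and is spherically symmetric. Its length is $O_p\{(s/n)^{1/2}\}$ by the first bound. Since $s/(s-d)\le d+1$ and the rows of $D^{-1}$ have bounded norm, concentration on the sphere and a union bound show that the contribution of $\delta_2$ satisfies the second bound. With $Z_c$ the centered version of $Z$, the normal equations give $\delta_1=-(Z_c^\top Z_c)^{-1}Z_c^\top\Xi\delta_2$. The matrix $Z_c^\top\Xi$ is independent of $(I-\Pi)\Xi$. Hence $\norm{\delta_1}_2=O_p(n^{-1/2}\norm{\delta_2}_2)=O_p(n^{-1/2})$. This proves \eqref{eq:oracle}.

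By \eqref{eq:oracle} and \eqref{eq:pert}, we have $\sigma_d(B^\orc)^{-1}=O_p(\lambda^{-1/2})$ and $\err(B^\orc)=O_p[\{s/(n\lambda)\}^{1/2}]$. Write $\tilde B=Q_BR_B$, where $Q_B$ has orthonormal columns. Then $B^\orc R_B^{-1}=Q_B+E$, where $\norm{E}_F=o_p(1)$ and the largest row norm of $E$ is $o_p(\rho)$. With probability tending to one, therefore,
\begin{equation}
\min_{k\in S}\norm{\cP(B^\orc)e_k}_2\ge\min_{k\in S}\frac{\norm{(Q_B+E)^\top e_k}_2}{\norm{Q_B+E}_2}\ge\frac{2\rho}3\ge2\tau .
\label{eq:rows}
\end{equation}

The gradient $g_v^\orc=n^{-1}\cX_c^\top(y_v-\cX_cb_v^\orc)$ vanishes on $S$. For $k\notin S$, the $k$th column of $\cX$ is a linear combination of the columns of $\cX_S$ plus Gaussian noise that is independent of $(\cX_S,\Phi)$. So, for fixed $v$, the $k$th entry of $g_v^\orc$ is conditionally centered normal with variance at most $C_{\max}/n$. By a union bound over $k$ and a net of values of $v$, for $M_0$ large, $\sup_v\norm{g_v^\orc}_\infty\le\mu/2$ with probability tending to one. From now on we work on this event, on $\cG$ and on \eqref{eq:rows}.

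\emph{Step 2: each iteration halves the number of selection errors.} Suppose that $k_i=|\cA_i\triangle S|\le s$. Let $\hat b$ minimize \eqref{eq:lasso} with weights $1(k\notin\cA_i)$, and put $\delta=\hat b-b_v^\orc$. Comparing the objective at $\hat b$ and $b_v^\orc$ gives
\[
\tfrac12\delta^\top\hat\Sigma\delta\le\tfrac12\mu\norm{\delta_{S^c}}_1+\mu\norm{\delta_{S\setminus\cA_i}}_1-\mu\norm{\delta_{(S\cup\cA_i)^c}}_1
\le\mu\norm{\delta_{\cA_i\triangle S}}_1-\tfrac12\mu\norm{\delta_{(S\cup\cA_i)^c}}_1 .
\]
So $\norm{\delta}_1\le(2^{1/2}+2)s^{1/2}\norm{\delta}_2$, and Lemma \ref{lem:lasso}(i) gives $\norm{\delta}_2\le4\mu k_i^{1/2}/C_{\min}$. By \eqref{eq:rows}, every $k\in\cA_{i+1}\triangle S$ satisfies $\norm{\{\cP(\hat B^{(i)})-\cP(B^\orc)\}e_k}_2\ge\tau$. Hence, by \eqref{eq:pert},
\[
k_{i+1}\le\tau^{-2}\norm{\cP(\hat B^{(i)})-\cP(B^\orc)}_F^2\le\frac{C\mu^2}{\tau^2\sigma_d(B^\orc)^2}\,k_i .
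\]
The factor multiplying $k_i$ does not depend on $i$ and is $O_p\{\log(p)/(n\lambda\tau^2)\}$. It is therefore at most $1/2$ with probability tending to one. Since $k_0=s<2^I$, induction gives $k_I=0$. Then $\delta=0$ at the last step, so $\hat B^*$ equals $B^\orc$ up to the scaling of its columns. Both claims now follow from Step 1. \qed

\subsection{Proof of Proposition 1}

By symmetry, $\E(X\mid y)=e_1\E(X_1\mid y)$. This vector is constant on each population slice, is zero on the last slice, and is non-zero on the others. This proves the claims about $\lambda$ and $\Lambda_H$.

Write $T=(A,G)$, where $A$ is the first column. Given all the $(x_{i1},\xi_i,y_i)$, the $p-1$ columns of $G$ are independent $N(0,D_n)$ with $D_n=\Phi^\top\operatorname{diag}(\xi_i^2)\Phi\preceq4I_m$. Put $\kappa_0=\E(\xi^2\mid|X_1|\le z_0)$ and $\kappa_1=\E(\xi^2\mid|X_1|>z_0)$, so that $\kappa_1>\kappa_0$. Sample and population slices differ in $O_p(n^{1/2})$ observations. The average of $\xi_i^2$ over $J_h$ is therefore $\kappa_0+O_p(n^{-1/2})$ for $h<H$ and $\kappa_1+O_p(n^{-1/2})$ for $h=H$. Let $v_*$ be the unit vector for which $\Phi v_*$ is a positive multiple of the centered indicator of $J_H$. Then
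\[
p^{-1}TT^\top=\kappa_0I_m+(\kappa_1-\kappa_0)(1-1/H)v_*v_*^\top+E,\qquad E=p^{-1}AA^\top+O_p(n^{-1/2}).
\]
We have $\norm{A}_2=O_p(n^{1/2})$, so $\norm{E}_2=o_p(1)$. Given the responses, the $x_{i1}$ are independent with bounded means and variances, and all but $O_p(n^{1/2})$ of those in $J_H$ have mean zero. Also $\sum_ix_{i1}=O_p(n^{1/2})$. Hence $A^\top v_*=O_p(1)$ and $\norm{Ev_*}_2=O_p(n^{-1/2})$.

The leading eigenvalue of $p^{-1}TT^\top-E$ is separated from the others by a fixed gap. So, up to sign, $\norm{v_1-v_*}_2=O_p(\norm{Ev_*}_2)=O_p(n^{-1/2})$, and thus $A^\top v_1=O_p(1)$. With probability tending to one, every column of $G$ has norm at most $4\{\log(p)\}^{1/2}$. For $M_0$ large, we conclude that $n^{-1/2}\norm{T^\top v_1}_\infty<\mu$ with probability tending to one. On this event, zero is the only minimizer of \eqref{eq:lasso}. \qed

\end{document}
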